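# A SHORT PROOF OF THE DOUBLE DUALITY THEOREM FOR CONVEX PROGRAMS AND MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar associated with each closed proper convex function on $R^{m+n}$ four problems over the nonnegative orthant: a convex program, a concave program and two minimax problems. His double duality theorem says that a stable solution to one of them brings with it stable solutions to the other three, and a common value. We prove this theorem directly from the definitions, with no added hypothesis. The proof uses no separation theorem, closure operation or subgradient. The multipliers are constructed one at a time as infima of ratios, and all four problems reduce to a single equation. We also recover Rockafellar's characterization of stable solutions, except for one implication, which is shown by an example to be false.

Let $F, G, K, J$ be four functions related by the conjugacy formulas of Rockafellar [10], which are written out in § 2. With all variables restricted to be nonnegative, one seeks

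(I) a minimum of the convex function $F(x,v)$;

(II) a maximum of the concave function $G(u,y)$;

(III) a saddle-point of the convex-concave function $K(x,y)$;

(IV) a saddle-point of the concave-convex function $J(u,v)$.

The principal result of [10], its Theorem 3, is that either none of these problems has a stable solution or all do, and that in the second case their values agree. Our proof consists in showing that the stable solutions of each problem are read off from the nonnegative solutions of

$$F(x,v)=G(u,y)\in R .$$

The proof in [10] has three parts. First, a multiplier is obtained by showing that an auxiliary function built from directional derivatives is convex, and invoking Fenchel's theorem on affine minorants, which is a separation theorem. Next, the multiplier is carried from one problem to another by a four-way equivalence of subdifferential relations, which rests on partial closures and biconjugation. Finally, the four values are compared. The later textbook treatment likewise goes through separation and subdifferentials [11, §§ 23, 29, 37]. McLinden [8] develops duality and stability for minimax problems further, by means of dual operations on saddle-functions.

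Here the first part is replaced by an elementary argument in which convexity is only applied along line segments. The other two parts are replaced by the inequalities $G\le K\le F$ and $G\le J\le F$, which are immediate for nonnegative arguments. The whole proof consists of Lemmas 1 and 2 and the proof of Theorem 2, and it quotes no other result.

The ingredients have precedents. The criterion in Lemma 2 is Rockafellar's [9], [10], and a related one is due to Gale [5]. We reach it through an exact penalty, a device of Eremin and Zangwill which Bertsekas [1] connected with convex multipliers and Burke [2] with calmness. The statement of Lemma 1 is a special case of Simons' Hahn–Banach–Lagrange theorem [12], and its proof adapts Helly's one-dimensional extension step [7], familiar from the Hahn–Banach theorem. Penalties, combined with compactness, also give elementary multiplier rules for smooth problems [6]. Our contribution is the way these ideas are combined to prove the double duality theorem, together with the correction to [10, Theorem 4] in § 5. The relative-interior criteria in [10, Theorems 2 and 5] are neither used nor reproved.

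## 2. Quartets

Functions take values in $[-\infty,+\infty]$. A function is *convex* if its epigraph is convex, and *concave* if its negative is convex. Throughout, $x,u\in R^m$ and $y,v\in R^n$, and inequalities between vectors are meant coordinatewise.

A *quartet* consists of a convex $F$, a concave $G$, a convex-concave $K$ and a concave-convex $J$ such that

$$G(u,y)=\inf_{x,v}\{F(x,v)-\langle x,u\rangle-\langle y,v\rangle\}, \tag{2.1}$$

$$F(x,v)=\sup_{u,y}\{G(u,y)+\langle x,u\rangle+\langle y,v\rangle\}, \tag{2.2}$$

$$G(u,y)=\inf_x\{K(x,y)-\langle x,u\rangle\},\qquad F(x,v)=\sup_y\{K(x,y)+\langle y,v\rangle\}, \tag{2.3}$$

$$G(u,y)=\inf_v\{J(u,v)-\langle y,v\rangle\},\qquad F(x,v)=\sup_u\{J(u,v)+\langle x,u\rangle\}. \tag{2.4}$$

In the language of [10], the first two lines say that $F$ and $G$ are *skew-conjugate*, and the last two say that they are the *parents* of $K$ and of $J$. These formulas are thus the standing hypothesis of the double duality theorem.

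A quartet is *proper* unless its members are all identically $+\infty$ or all identically $-\infty$. If $F$ takes the value $-\infty$ anywhere, the formulas force all four functions to be identically $-\infty$, and similarly if $G$ takes the value $+\infty$. In a proper quartet, therefore, $F>-\infty$ and $G<+\infty$ everywhere.

## 3. The correspondence

Nothing in this section is needed later. For completeness, it gives a condensed form of Rockafellar's argument that any one member generates a quartet [10, Theorem 1]. A related formal treatment of partial conjugates is in [3].

Put

$$(Lf)(u)=\inf_x\{f(x)-\langle x,u\rangle\},\qquad (Ug)(x)=\sup_u\{g(u)+\langle x,u\rangle\}.$$

Both operations preserve order, and $ULf\le f$, $LUg\ge g$. Hence $LUL=L$ and $ULU=U$. For functions of two vector arguments, a subscript names the argument operated on, so that $L=L_1L_2=L_2L_1$ and $U=U_1U_2=U_2U_1$.

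For convex $f$, let $\operatorname{cl}f$ be the lower semicontinuous hull of $f$, or the constant $-\infty$ if $f$ takes that value. Call $f$ *closed* if $\operatorname{cl}f=f$, and treat concave functions symmetrically. Fenchel's theorem ([4], [11, Theorem 12.2]) states that for convex $f$ the function $Lf$ is closed concave and $ULf=\operatorname{cl}f$. Dually, for concave $g$ the function $Ug$ is closed convex and $LUg=\operatorname{cl}g$.

Saddle-functions with the same parents are *equivalent*. A saddle-function $K$ is *closed* if its closures $\operatorname{cl}_1K$ and $\operatorname{cl}_2K$ in the separate arguments have the same parents as $K$.

**THEOREM 1** (Rockafellar). *Formulas* (2.1)–(2.4) *put the closed convex functions $F$, the closed concave functions $G$, the equivalence classes of closed convex-concave functions $K$, and the equivalence classes of closed concave-convex functions $J$ in one-to-one correspondence.*

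*Proof.* By Fenchel's theorem, the relations $G=LF$, $F=UG$ pair off the closed convex and the closed concave functions.

Let $K$ be convex-concave, with parents $F=U_2K$ and $G=L_1K$. The parents of $\operatorname{cl}_1K=U_1G$ are $UG$ and $G$. Those of $\operatorname{cl}_2K=L_2F$ are $F$ and $LF$. So $K$ is closed exactly when $F=UG$ and $G=LF$.

Conversely, given such a pair $F,G$, let $K=L_2F$. This is concave in $y$, and it is convex in $x$ because a partial infimum of a jointly convex function is convex. Its parents are $L_1K=G$ and $U_2K=U_2L_2U_2U_1G=F$. Each pair thus belongs to exactly one class of closed functions $K$. Exchanging the arguments gives the assertion for $J$. ∎

## 4. Stable solutions

Let $f$ be convex on $R^m$ and finite at $\bar x\ge0$. By convexity, the quotient $[f(\bar x+tz)-f(\bar x)]/t$ is nondecreasing in $t>0$. Its limit as $t\downarrow0$ is written $f'(\bar x;z)$. Let

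$$M=\{\lambda(x-\bar x)\mid \lambda\ge0,\ x\ge0\}.$$

Following [10], we say that $f$ has a *stable minimum* at $\bar x$ if $f(x)\ge f(\bar x)$ for all $x\ge0$ and

$$\inf_{z\in M}f'(\bar x;w+z)>-\infty\qquad\text{for every }w. \tag{4.1}$$

(In [10] only $w\notin M$ is mentioned. For $w\in M$ the condition is automatic, since $M$ is a convex cone on which $f'(\bar x;\cdot)\ge0$.) A *stable maximum* of a concave function $g$ is a stable minimum of $-g$.

A *stable solution* to (I) is a stable minimum of $F$, and one to (II) is a stable maximum of $G$. A stable solution to (III) is a pair $(\bar x,\bar y)$ such that $K(\cdot,\bar y)$ has a stable minimum at $\bar x$ and $K(\bar x,\cdot)$ has a stable maximum at $\bar y$. For (IV), $J(\cdot,\bar v)$ must have a stable maximum at $\bar u$, and $J(\bar u,\cdot)$ a stable minimum at $\bar v$.

The *value* of a problem is the value of its function at a solution. It does not depend on the solution chosen: for two saddle-points in (III), for instance, $K(x,y)\le K(x',y)\le K(x',y')$, and symmetrically.

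Write $s^-=\max\{-s,0\}$. The first lemma turns a penalty into a multiplier.

**LEMMA 1.** *Let $f$ be convex on $R^m$, let $0\le c<\infty$, and suppose that*

$$f(x)+cx_1^-+\cdots+cx_m^-\ge0\qquad\text{for all }x. \tag{4.2}$$

*Then there is a $u\ge0$ such that $f(x)\ge\langle x,u\rangle$ for all $x$.*

*Proof.* For $i=1,\dots,m$ in turn, we replace the term $cx_i^-$ by a term $-u_ix_i$ with $u_i\ge 0$, keeping the inequality true. At the $i$th step let $\varphi$ be the sum of all the other terms. Then $\varphi$ is convex and $\varphi(x)\ge-cx_i^-$. In particular $\varphi>-\infty$ everywhere, and $\varphi(x)\ge0$ when $x_i\ge0$. Put

$$u_i=\inf\bigl(\{c\}\cup\{\varphi(b)/b_i\mid b\in R^m,\ b_i>0\}\bigr).$$

Then $0\le u_i\le c$, and $\varphi(x)\ge u_ix_i$ whenever $x_i\ge0$.

It remains to consider $x$ with $x_i<0$ and $\varphi(x)$ finite. Here $\varphi(x)/x_i\le c$. If $b_i>0$, the point $(b_ix-x_ib)/(b_i-x_i)$ of the segment from $x$ to $b$ has $i$th coordinate zero, so $\varphi$ is nonnegative there. Convexity gives $b_i\varphi(x)-x_i\varphi(b)\ge0$, that is, $\varphi(x)/x_i\le\varphi(b)/b_i$. Hence $\varphi(x)/x_i\le u_i$, and again $\varphi(x)\ge u_ix_i$. ∎

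**LEMMA 2.** *Let $f$ be convex and finite at $\bar x\ge0$. Then $f$ has a stable minimum at $\bar x$ if and only if*

$$f(\bar x)=\inf_x\{f(x)-\langle x,u\rangle\}\qquad\text{for some }u\ge0. \tag{4.3}$$

*Likewise, a concave $g$ which is finite at $\bar u\ge0$ has a stable maximum there if and only if $g(\bar u)=\sup_u\{g(u)+\langle x,u\rangle\}$ for some $x\ge0$.*

*Proof.* The second assertion is the first applied to $-g$. In the first we may assume $f(\bar x)=0$.

Suppose the minimum is stable, and let $e=(1,\dots,1)$. By (4.1) there is a finite $c\ge0$ with $f'(\bar x;z-e)\ge-c$ for all $z\in M$. Given $x$, put $t=\sum x_i^-$. If $t=0$, then $x\ge0$ and $f(x)\ge0$. If $t>0$, then $x+te\ge0$, so $z=(x+te-\bar x)/t$ lies in $M$, and

$$f(x)=f(\bar x+t(z-e))\ge t\,f'(\bar x;z-e)\ge-ct .$$

Thus (4.2) holds, and Lemma 1 gives a $u\ge0$ for which the infimum in (4.3) is at least $0$. Taking $x=\bar x$ shows that it is at most $0$.

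Conversely, (4.3) gives $f(x)\ge\langle x,u\rangle$ for all $x$. Hence $f\ge0$ on the orthant and $\langle\bar x,u\rangle=0$. It follows that

$$f'(\bar x;w+z)\ge\langle w+z,u\rangle\ge\langle w,u\rangle$$

for every $w$ and every $z\in M$. This is (4.1). ∎

## 5. Duality theorems

Call a quadruple $(x,y,u,v)$ *balanced* if it is nonnegative and $F(x,v)$ and $G(u,y)$ are finite and equal.

**THEOREM 2** (double duality). *For any quartet, the stable solutions to* (I), (II), (III), (IV) *are respectively the pairs $(x,v)$, $(u,y)$, $(x,y)$, $(u,v)$ taken from balanced quadruples. Consequently, when one of the problems has a stable solution, so does each of the others, and*

$$\min(\mathrm I)=\max(\mathrm{II})=\operatorname{minimax}(\mathrm{III})=\operatorname{maximin}(\mathrm{IV}). \tag{5.1}$$

*Proof.* Let $x,y,u,v$ denote nonnegative vectors. Since $\langle x,u\rangle\ge0$ and $\langle y,v\rangle\ge0$, formulas (2.3) and (2.4) give

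$$G(u,y)\le K(x,y)\le F(x,v),\qquad G(u,y)\le J(u,v)\le F(x,v). \tag{5.2}$$

Apply Lemma 2 to $F$, to $G$, and to each argument of $K$ and of $J$. The infima and suprema which arise are exactly those in (2.1)–(2.4). We obtain the following criteria, in which the values shown are required to be finite.

| The pair | is a stable solution to | if and only if |
|---|---|---|
| $(x,v)$ | (I) | $F(x,v)=G(u,y)$ for some $u,y\ge0$ |
| $(u,y)$ | (II) | $G(u,y)=F(x,v)$ for some $x,v\ge0$ |
| $(x,y)$ | (III) | $G(u,y)=K(x,y)=F(x,v)$ for some $u,v\ge0$ |
| $(u,v)$ | (IV) | $G(u,y)=J(u,v)=F(x,v)$ for some $x,y\ge0$ |

By (5.2), the equations in each row hold precisely when $(x,y,u,v)$ is balanced, and the four functions then have the same value. ∎

This completes the proof of [10, Theorem 3]. We turn to the characterization which accompanies it. As usual, $u\in\partial f(x)$ means that $f(z)\ge f(x)+\langle z-x,u\rangle$ for all $z$. The inequality is reversed for concave functions, and $\partial K$ and $\partial J$ are formed in each argument separately.

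**THEOREM 3.** *For a proper quartet, each of the following conditions is equivalent to $(x,y,u,v)$ being balanced.*

(i) *$(x,v)$ and $(u,y)$ are stable solutions to* (I) *and* (II).

(ii) *The four vectors are nonnegative, $\langle x,u\rangle=\langle y,v\rangle=0$, and one (equivalently, each) of the following relations holds:*

$$(u,y)\in\partial F(x,v),\quad(-x,-v)\in\partial G(u,y),\quad(u,-v)\in\partial K(x,y),\quad(-x,y)\in\partial J(u,v).$$

*These conditions imply*

(iii) *$(x,y)$ and $(u,v)$ are stable solutions to* (III) *and* (IV).

*Proof.* By Theorem 2, a balanced quadruple satisfies (i) and (iii). By (5.1), a quadruple satisfying (i) is balanced.

Formula (2.1) gives $G(u,y)+\langle x,u\rangle+\langle y,v\rangle\le F(x,v)$, so both inner products vanish for a balanced quadruple. Now take any nonnegative quadruple for which they vanish. The four relations in (ii) say, respectively, that the extrema in (2.1), (2.2), (2.3), (2.4) are attained at the given vectors. They therefore reduce to the equations in the four rows of the table. The values in these equations are necessarily finite, because $F>-\infty$ and $G<+\infty$. So each relation holds exactly when the quadruple is balanced. ∎

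In [10, Theorem 4], condition (iii) is stated to be equivalent to (i) and (ii). It is in fact weaker. Take $m=n=1$ and

$$K(x,y)=-xy,\qquad J(u,v)=-uv,$$

$$F(x,v)=\begin{cases}0&\text{if }x=v,\\+\infty&\text{otherwise,}\end{cases}\qquad G(u,y)=\begin{cases}0&\text{if }u+y=0,\\-\infty&\text{otherwise.}\end{cases}$$

These functions form a proper quartet, whose balanced quadruples are $(x,y,u,v)=(s,0,0,s)$ with $s\ge0$. By Theorem 2, $(x,y)=(1,0)$ is a stable solution to (III) and $(u,v)=(0,0)$ is a stable solution to (IV). Yet $F(x,v)=F(1,0)=+\infty$, so (i) fails.

What is true, and what the argument in [10] establishes, is that every stable solution to (III) or (IV) can be completed to a quadruple satisfying (i) and (ii) by *some* stable solution to the other minimax problem. The double duality theorem is unaffected.

## References

1. D. P. Bertsekas, *Necessary and sufficient conditions for a penalty method to be exact*, Math. Programming **9** (1975), 87–99.
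2. J. V. Burke, *Calmness and exact penalization*, SIAM J. Control Optim. **29** (1991), 493–497.
3. M. De Lara, *Duality between Lagrangians and Rockafellians*, arXiv:2211.13083.
4. W. Fenchel, *On conjugate convex functions*, Canad. J. Math. **1** (1949), 73–77.
5. D. Gale, *A geometric duality theorem with economic applications*, Rev. Econom. Stud. **34** (1967), 19–24.
6. G. Haeser and D. O. dos Santos, *A simple proof of existence of Lagrange multipliers*, arXiv:2402.05335.
7. E. Helly, *Über lineare Funktionaloperationen*, Sitzungsber. Akad. Wiss. Wien **121** (1912), 265–297.
8. L. McLinden, *An extension of Fenchel's duality theorem to saddle functions and dual minimax problems*, Pacific J. Math. **50** (1974), 135–158.
9. R. T. Rockafellar, *Duality and stability in extremum problems involving convex functions*, Pacific J. Math. **21** (1967), 167–187.
10. ———, *A general correspondence between dual minimax problems and convex programs*, Pacific J. Math. **25** (1968), 597–611.
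11. ———, *Convex Analysis*, Princeton Univ. Press, Princeton, 1970.
12. S. Simons, *The Hahn–Banach–Lagrange theorem*, Optimization **56** (2007), 149–169.
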